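# ON THE EXACT STEERING OF A CONTINUUM OF TRAJECTORIES BY FINITELY MANY ANALYTIC VECTOR FIELDS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We shall study a continuum of trajectories, indexed by a parameter $p$ in a compact set $P$ and driven by one control that must be chosen without knowledge of $p$. Warga [17] proved existence theorems and necessary conditions for minimax problems of this kind, and Vinter [16] later extended the necessary conditions. Warga assumes that an admissible control exists, and he leaves open the case in which $P$ is infinite and the target has less than full dimension. In that case a question comes before any question of optimality. The end conditions are a continuum of equations, and the unknowns are finitely many functions of time. Can such equations be solvable as a rule, and not merely for exceptional data?

We shall show that they can. Theorem 3.1 gives a condition on the Lie brackets of a finite family of analytic vector fields on an open cube, one of which is a linear expansion. Under this condition, every analytic embedding of a closed cube can be steered to every other one of the same orientation, *exactly and in finite time*. Theorem 3.2 verifies the condition in every dimension for an explicit pair of fields, and for two polynomial fields supplemented by a field built from almost any Gaussian power series. It follows that there are minimax problems, with up to $n$ real parameters in $n$-space, in which the largest distance from any prescribed analytic target can be reduced to zero.

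The known results for finitely many inputs are either approximate or confined to finite $P$. Li and Khaneja [13] established approximate controllability for the Bloch equations, and Beauchard, Coron, and Rouchon [7] found obstructions to exact controllability there. Agrachev, Baryshnikov, and Sarychev [1] proved generic exact controllability for finite $P$ and an approximate Rashevskii–Chow theorem for infinite $P$. They expect exact controllability to fail in general, by the mechanism of [6], and they point out that the controls grow more complicated as a finite set of parameters is refined. Exact results for finite sets of points are also given in [8] and [10], and approximate results for continua and diffeomorphisms in [3] and [4]. Agrachev and Caponigro [2] attain diffeomorphisms exactly, but their controls are arbitrary smooth functions of the state. We know of no earlier finite family of fields that attains all analytic embeddings with controls depending on time alone. The nearest analogue is perhaps the exact attainability of holomorphic states for the heat equation [14].

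Our method is an iteration on shrinking complex domains, in the manner of Kolmogorov and Moser [15]. The difficulty is that infinitely many corrections must take only a finite time and consume only part of the domain. We achieve this by using fields that are singular on the boundary of the domain. Short brackets of such fields can reproduce monomials of very high degree. The preliminary approximation in Section 6 follows Andersén and Lempert [5] and Forstnerič and Rosay [9]. The separation of one field into its terms by means of a diagonal field goes back to Kuranishi [12].

## 2. DEFINITIONS AND ASSUMPTIONS

Let $V=(-1,1)^n$. For $z\in\mathbb C^n$ let $|z|=\max|z_i|$, and set
$$\Delta(r)=\{z:|z|<r\},\qquad \Delta=\Delta(1),\qquad \|F\|_r=\sup_{\Delta(r)}|F|.$$
A holomorphic map or vector field is *real* if it commutes with complex conjugation. A map on a closed cube is *analytic* if it is real-analytic in a neighborhood of the cube. It is an *embedding* if it and its differential are injective on the cube.

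We are given real holomorphic vector fields $X_0,\dots,X_\ell$ on $\Delta$. The flow of a field $X$ is denoted by $e^{sX}$.

**Definition 2.1.** A *control* of *duration* $t_1$ is a measurable function $\rho(t)$ from $[0,t_1]$ to the finite set $\{\pm X_0,\dots,\pm X_\ell\}$. It *steers* $z$ to $z'$ if the solution of
$$\dot x(t)=\rho(t)(x(t)),\qquad x(0)=z$$
remains in $\Delta$ and satisfies $x(t_1)=z'$. A control with finitely many switches is a *word*. We identify a word with the composition of flows that it defines.

These are original controls in the terminology of [17]. Trajectories that start in $V$ remain real. Controls can be concatenated, and they can be inverted by reversing both the time and the signs.

**Definition 2.2.** Let $[X,Z]=DZ\cdot X-DX\cdot Z$. For $I=(i_1,\dots,i_k)$ let
$$X_I=[X_{i_1},[X_{i_2},\dots,[X_{i_{k-1}},X_{i_k}]\dots]].$$
A *Lie polynomial of size $m$* is a sum $\sum c_IX_I$ with real coefficients, in which every $I$ has length at most $m$ and $\sum|c_I|\le e^m$.

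We write $\partial_i=\partial/\partial x_i$, and we call $x^\alpha\partial_i$ a *monomial field* of degree $\alpha_1+\dots+\alpha_n$.

**Assumption 2.3.** There exist constants $c>0$ and $0<\gamma<1$ for which the following conditions hold.

(2.3.1) $X_0(x)=\Lambda x$, where $\Lambda$ is a diagonal matrix with entries $\lambda_i\ge1$.

(2.3.2) $\|X_i\|_{1-\delta}\le c\,\delta^{-c}$ for $0<\delta<1$ and all $i$.

(2.3.3) For every sufficiently large integer $K$ and every monomial field $M$ of degree at most $K$, there exists a Lie polynomial $Z$ of size $K^\gamma$ with
$$\|M-Z\|_{1-1/K}\le K^{-n-1}.$$

The letter $C$ will denote constants that are independent of $K$ and may change from line to line.

## 3. EXACT STEERING. EXAMPLES. THE MINIMAX PROBLEM

**THEOREM 3.1.** *Under Assumption 2.3, the following statements are true.*

(3.1.1) *For every $r<1$ and $t^*>0$ there exists an $\varepsilon>0$ with this property. If $\psi:\Delta\to\mathbb C^n$ is real and holomorphic and $\|\psi-\mathrm{id}\|_1\le\varepsilon$, then a single control of duration at most $t^*$ steers every $z\in\Delta(r)$ to $\psi(z)$.*

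(3.1.2) *Let $P=[-1,1]^d$ with $1\le d\le n$, let $a:P\to V$ be an analytic embedding, and let $b:P\to V$ be any map. There exists a control steering $a(p)$ to $b(p)$ for all $p\in P$ if and only if $b$ is an analytic embedding and, in the case $d=n$, has the same orientation as $a$. The control can be chosen piecewise constant, with switching times that accumulate at no more than two instants.*

(3.1.3) *Let $\phi$ be an orientation-preserving analytic diffeomorphism of $V$ onto an open subset of $V$. For every compact $E\subset V$ there exists a control steering each $x\in E$ to $\phi(x)$.*

**THEOREM 3.2.** *Let $n\ge1$, $\lambda_i=2^n+2^i+1$, and $X_0=\sum\lambda_ix_i\partial_i$.*

(3.2.1) *Assumption 2.3 is satisfied by the two fields $X_0$ and*
$$X_1=\sum_{i=1}^n\Big(1+\sum_{j\ne i}x_j+\sum_{k=0}^\infty x_i^{2^k+1}\Big)\partial_i .$$

(3.2.2) *Let $\sigma(z)=\sum_{k\ge0}\xi_kz^k$, where the $\xi_k$ are independent real standard normal variables. With probability one, Assumption 2.3 is satisfied by the three fields $X_0$,*
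$$X_1=\sum_{i=1}^n\Big(1+\sum_{j\ne i}x_j+x_i^2+x_i^3\Big)\partial_i,\qquad X_2=\sum_{i=1}^n\sigma(x_i)\,\partial_i .$$

One further input, depending on the parameter, removes the restriction to embeddings.

**COROLLARY 3.3.** *Suppose that Assumption 2.3 holds and that $P=[-1,1]^d$ with $1\le d\le n$. Consider the system $\dot x=g(x,p,\rho)$ in $V$ whose right-hand side ranges over the fields $\pm X_i(x)$ and the two vectors $\pm(p,0)\in\mathbb R^n$. For all analytic maps $b_0,b_1:P\to V$ and all sufficiently large $t_1$, there exists an original control such that*
$$x(0,p)=b_0(p),\qquad x(t_1,p)=b_1(p)\qquad(p\in P).$$
*In particular, the minimax of $|x(t_1,p)-b_1(p)|$ is zero, and the problem whose target is a single point of $V$ has an admissible original control.*

We shall prove Theorem 3.1 and Corollary 3.3 in Sections 4 to 7, and Theorem 3.2 in Section 8.

The number of fields in (3.2.1) is the least possible, since a single field produces only a one-parameter family of maps. Nor is there an analogue of Theorem 3.1 for all $C^\infty$ targets. The maps attainable from a given smooth map by finitely many smooth fields lie in a countable union of compact subsets of $C^\infty(P)$, and therefore form a meager set. This is the argument of [6]. It does not apply to analytic targets, because these themselves lie in such a union.

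Our results concern the existence of admissible controls, and we assert nothing about the necessary conditions of [17] for these problems. We do not know whether (3.1.2) can hold for a family of polynomial fields; our proof makes essential use of the inequality $\gamma<1$. We also leave open the corresponding problem on a compact manifold, where there is no field like $X_0$.

## 4. A SINGLE CORRECTION

Assumption 2.3 is in force in Sections 4 to 7. In this section, $K$ is a sufficiently large integer and
$$\delta=\frac{(\log K)^2}{K},\qquad m=\lceil K^\gamma\rceil .$$
By (2.3.2) and Cauchy's estimate, the $X_i$ and their differentials are bounded on $\Delta(1-\delta/2)$ by $K^{c_1}$, where $c_1$ is a constant. Gronwall's inequality yields the following fact.

(4.0.1) Let $w$ be a composition of flows of the $X_i$, with real or complex times whose absolute values have sum at most $K^{-c_1-2}$. Then $w$ is defined on $\Delta(1-\delta)$, it moves points by at most $K^{-2}$, and $(Dw)^{-1}$ has norm at most 2. Hence the field
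$$w^*X_i=(Dw)^{-1}\,X_i\circ w$$
satisfies $\|w^*X_i\|_{1-\delta}\le2K^{c_1}$.

If $w$ is a word, the flow of $w^*X_i$ over a short real time $s$ is again a word, namely $w^{-1}\circ e^{sX_i}\circ w$.

**LEMMA 4.1.** *Let $f$ be a real holomorphic field with $\|f\|_1\le1$. There exist fields $Z_\nu=w_\nu^*X_{i_\nu}$, at most $K^{3n+1}$ in number, and real numbers $a_\nu$ such that every $w_\nu$ is a word of duration at most $K^{-c_1-3n-3}$ and*
$$\sum|a_\nu|\le K^{Cm},\qquad \Big\|f-\sum a_\nu Z_\nu\Big\|_{1-2\delta}\le C/K .$$

*Proof.* The Taylor coefficients of $f$ are real and bounded by 1. On $\Delta(1-\delta)$, the terms of degree greater than $K$ contribute at most
$$\sum_{k>K}(k+1)^n(1-\delta)^k\le1/K .$$
We apply (2.3.3) to each of the remaining terms, of which there are at most $n(K+1)^n$. This gives brackets $X_I$ of length at most $m$ with
$$\Big\|f-\sum c_IX_I\Big\|_{1-\delta}\le C/K,\qquad\sum|c_I|\le e^{2m}.\tag{4.1.1}$$

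We next replace each bracket by differences. Let $I=(i_1,\dots,i_{k+1})$ with $k<m$, let $\kappa=K^{-c_1-3}$, and set
$$F(s_1,\dots,s_k)=(e^{s_1X_{i_1}})^*\cdots(e^{s_kX_{i_k}})^*X_{i_{k+1}} .$$
By (4.0.1), $F$ is holomorphic and bounded by $2K^{c_1}$ for $|s_j|\le\kappa$ and $z\in\Delta(1-\delta)$. The coefficient of $s_1\cdots s_k$ in its Taylor series is $X_I$. Define
$$\Psi(s)=s^{-k}\sum_{e\in\{0,1\}^k}(-1)^{k-e_1-\dots-e_k}F(se_1,\dots,se_k).$$
The alternating sum annihilates every Taylor monomial of $F$ in which some $s_j$ is missing. Thus $\Psi$ is holomorphic for $|s|\le\kappa$, and $\Psi(0)=X_I$. By the maximum principle, $\|\Psi(s)\|_{1-\delta}\le K^{c_2m}$ for some constant $c_2$.

Let $h=K^{-c_3}$. We choose the constant $c_3$ so large that
$$m^2h\le K^{-c_1-3n-3},\qquad 2mhK^{c_2}/\kappa\le1/K .$$
An $m$-th difference with step $h$ is bounded by $h^m$ times the supremum of the $m$-th derivative. Cauchy's estimate on $[0,mh]\subset[0,\kappa/2]$ therefore gives
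$$\Big\|\sum_{j=0}^m(-1)^j\binom mj\Psi(jh)\Big\|_{1-\delta}\le h^m\,m!\,(2/\kappa)^mK^{c_2m}\le K^{-m}.$$
The term $j=0$ is $X_I$. The other terms form a real combination of fields $w^*X_i$, where the words $w$ have duration at most $m^2h$ and the absolute values of the coefficients have sum at most $K^{Cm}$. We substitute these combinations in (4.1.1). The additional error is at most $e^{2m}K^{-m}\le1/K$, and we obtain a sum $\sum a_\nu Z_\nu$ with all the required properties except the bound on the number of terms.

Let $\pi$ denote truncation of the Taylor series at degree $K^3$. By (4.0.1) and Cauchy's estimate,
$$\|Z_\nu-\pi Z_\nu\|_{1-2\delta}\le e^{-K^2}.$$
The fields $\pm\pi Z_\nu$ lie in a real vector space of dimension at most $n(K^3+1)^n$. By Carathéodory's theorem, we can rewrite $\sum a_\nu\pi Z_\nu$ with at most $K^{3n+1}$ nonzero coefficients and without increasing $\sum|a_\nu|$. This changes $\sum a_\nu Z_\nu$ by at most $2K^{Cm}e^{-K^2}\le1/K$ on $\Delta(1-2\delta)$, and the lemma is proved.

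We now fix a number $\beta$ with $\gamma<\beta<1$.

**LEMMA 4.2.** *Let $\psi$ be real and holomorphic on $\Delta$, and let $\|\psi-\mathrm{id}\|_1\le\varepsilon$, where $0<\varepsilon\le\exp(-K^\beta)$. There exists a word $W$ of duration at most $\delta$ such that $W^{-1}$ is defined on $\Delta(1-4\delta)$ and*
$$\|\psi\circ W^{-1}-\mathrm{id}\|_{1-4\delta}\le C\varepsilon/K .$$

*Proof.* Apply Lemma 4.1 to $f=(\psi-\mathrm{id})/\varepsilon$. Let $W$ be the composition, in any order, of the words
$$w_\nu^{-1}\circ e^{\varepsilon a_\nu X_{i_\nu}}\circ w_\nu=e^{\varepsilon a_\nu Z_\nu}.$$
Since $m\log K=o(K^\beta)$, we have
$$S:=2K^{c_1}\varepsilon\sum|a_\nu|\le\varepsilon^{3/4}.$$
Thus (4.0.1) applies to each of these words, and the duration of $W$ is at most $2K^{-2}+S\le\delta$.

The successive flows $e^{\varepsilon a_\nu Z_\nu}$ move a point of $\Delta(1-3\delta)$ by at most $S$ in all, so that it stays in $\Delta(1-2\delta)$. On the latter set the differential of $Z_\nu$ is bounded by $2K^{c_1}/\delta\le2K^{c_1+1}$. Hence
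$$\Big\|W-\mathrm{id}-\varepsilon\sum a_\nu Z_\nu\Big\|_{1-3\delta}\le KS^2\le\varepsilon/K,$$
and consequently $\|W-\psi\|_{1-3\delta}\le C\varepsilon/K$. The inverse word likewise moves points by at most $S$, and therefore maps $\Delta(1-4\delta)$ into $\Delta(1-3\delta)$. The conclusion follows from the identity $\psi\circ W^{-1}-\mathrm{id}=(\psi-W)\circ W^{-1}$.

## 5. SUMMING THE CORRECTIONS

The error left by Lemma 4.2 is smaller than the original one, but it is defined on a smaller polydisc. We shall use $X_0$ to restore the domain.

*Proof of* (3.1.1). For large integers $j$ let
$$K_j=\lfloor j^{1/\beta}\rfloor,\qquad\delta_j=\frac{(\log K_j)^2}{K_j},\qquad G_j=e^{5\delta_j\Lambda}.$$
Then $e^{-j}\le\exp(-K_j^\beta)$, and $\sum\delta_j<\infty$ because $\beta<1$. For large $j$, the linear map $G_j$ has norm at most 2, and by (2.3.1) its inverse maps $\Delta$ into $\Delta(1-4\delta_j)$.

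Let $J$ be a large integer, let $\varepsilon=e^{-J}$, and set $\psi_J=\psi$. Suppose that $\psi_j$ is real and holomorphic on $\Delta$ and that
$$\|\psi_j-\mathrm{id}\|_1\le e^{-j}.\tag{5.0.1}$$
Let $W_j$ be the word that Lemma 4.2 provides for $\psi_j$, with $K_j$ and $e^{-j}$ in place of $K$ and $\varepsilon$. Set
$$\psi_{j+1}=G_j\circ\psi_j\circ W_j^{-1}\circ G_j^{-1}.\tag{5.0.2}$$
This map is real and holomorphic on $\Delta$, and
$$\|\psi_{j+1}-\mathrm{id}\|_1\le2Ce^{-j}/K_j\le e^{-j-1}.$$
Thus (5.0.1) holds for all $j\ge J$.

Consider the control that executes, in this order,
$$W_J,\ G_J,\ W_{J+1},\ G_{J+1},\ \dots$$
and afterwards follows $-X_0$ for the time $\tau=5\sum_{j\ge J}\delta_j$. Its duration is at most $11\sum_{j\ge J}\delta_j$. Fix $r'$ with $r<r'<1$. We take $J$ so large that this bound is less than both $t^*$ and $(r'-r)/\max_i\|X_i\|_{r'}$, and that $r'<1-4\delta_j$ for $j\ge J$. This choice is independent of $\psi$.

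The trajectory of a point $z\in\Delta(r)$ then stays in $\Delta(r')$. Let $z_j$ be its position when $W_j$ begins, so that $z_{j+1}=G_jW_j(z_j)$. By (5.0.2), $\psi_{j+1}(z_{j+1})=G_j\psi_j(z_j)$, whence
$$\psi_j(z_j)=G_{j-1}\cdots G_J\,\psi(z).$$
Letting $j\to\infty$ and using (5.0.1), we find that $\lim z_j=e^{\tau\Lambda}\psi(z)$. The last arc of the control takes this point to $\psi(z)$. This proves (3.1.1), with switching times that accumulate at no more than one instant.

## 6. APPROXIMATION WITH WORDS

Statement (3.1.1) requires a map close to the identity on all of $\Delta$, whereas an analytic embedding extends only to a thin complex neighborhood of its cube. The lemmas of this section bridge that gap.

**LEMMA 6.1.** *Let $E\subset\Delta$ be compact, and let $\Phi_t$ $(0\le t\le1)$ be the flow of a holomorphic equation $\dot z=Z(t,z)$, with $\Phi_t(E)\subset\Delta$. Suppose that, in a neighborhood of the set $\{(t,\Phi_t(z)):0\le t\le1,\ z\in E\}$, the field $Z$ is a uniform limit of polynomial maps with real coefficients. Then, in a neighborhood of $E$, the map $\Phi_1$ is a uniform limit of words defined there.*

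*Proof.* The hypotheses remain true when $E$ is replaced by a small compact neighborhood. By Gronwall's inequality, each of the following successive changes alters the trajectories from this neighborhood by as little as we please. First replace $Z$ by a real polynomial map. Then make it constant in $t$ on each interval of a fine partition. Finally, on each interval, replace the polynomial field by a combination $\sum a_\nu Z_\nu$ from Lemma 4.1, with $K$ large.

The flow of this combination over a time $s$ is the uniform limit, as $k\to\infty$, of the $k$-th iterate of the composition of the maps $e^{sa_\nu Z_\nu/k}$. This is the Lie product formula. For large $k$ each factor is a word, and the lemma follows.

Let $Q=[-\frac12,\frac12]^n$.

**LEMMA 6.2.** *Every orientation-preserving analytic embedding $\phi:Q\to V$ is a uniform limit of words on some complex neighborhood of $Q$.*

*Proof.* We join $\phi$ to the identity through embeddings of $Q$ in $V$. Let $t_0>0$ be small. The maps $\phi(tx)$ lead from $\phi$ to $\phi(t_0x)$. Linear interpolation leads from there to $\phi(0)+t_0D\phi(0)x$. We then translate $\phi(0)$ to $0$, join $D\phi(0)$ to the unit matrix by a polygonal path of invertible matrices, and dilate. Read backwards, this path consists of finitely many pieces $\phi_t(x)$, $0\le t\le1$, each analytic in $(t,x)$.

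On each piece, the map $(t,x)\mapsto(t,\phi_t(x))$ is biholomorphic near $[0,1]\times Q$. Hence the velocity field $Z=\dot\phi_t\circ\phi_t^{-1}$ is holomorphic near the image of $[0,1]\times Q$, which is a compact subset of $\mathbb R^{n+1}$. Such a set is polynomially convex, and so it has arbitrarily small polynomially convex compact neighborhoods. By the Oka–Weil theorem, a function holomorphic near a polynomially convex compact set is a uniform limit of polynomials on that set [11, Section 2.7]. Thus $Z$ is a uniform limit of polynomials in a neighborhood of the image. Since $Z$ is real, we may replace their coefficients by the real parts. We now apply Lemma 6.1 to each piece and compose the resulting words.

We shall use the following consequence of Cauchy's estimates and the inverse function theorem.

(6.2.1) Let $F$ be biholomorphic on an open set $U$, let $U'$ be a relatively compact open subset of $U$, and let $E\subset F(U')$ be compact. If holomorphic maps $F_k$ converge to $F$ uniformly on $U$, then for large $k$ they are injective on $U'$, their images of $U'$ contain $E$, and their inverses converge to $F^{-1}$ uniformly on $E$.

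**LEMMA 6.3.** *Let $\Omega$ be a complex neighborhood of $Q$. There exist numbers $r<1<R$ and a word $H$, defined on $\Delta$, that extends to a real biholomorphic map on $\Delta(R)$ and satisfies*
$$Q\subset H(\Delta(r)\cap\mathbb R^n),\qquad H(\Delta(R))\subset\Omega .$$

*Proof.* Let $\eta>0$ be small, and consider the functions of one variable
$$\chi_t(\zeta)=\frac\eta t\operatorname{artanh}(t\zeta)\quad(0<t<1),\qquad\chi_0(\zeta)=\eta\zeta .$$
They are injective for $|\zeta|<1/t$, and they satisfy the equation
$$\dot\chi=\frac{\eta\sinh(2t\chi/\eta)-2t\chi}{2t^2},\tag{6.3.1}$$
whose right-hand side is a real entire function of $(t,\chi)$.

Choose $\bar t\in(\frac12,1)$ with $\chi_{\bar t}(1)=\frac12+\eta$. Then choose $R_1\in(1,1/\bar t)$ with $\chi_{\bar t}(R_1)\le\frac12+2\eta$. The Taylor coefficients of $\chi_t$ are nonnegative and nondecreasing in $t$, and $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ in the unit disc. For $|\zeta|\le R_1$ we therefore have
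$$|\chi_t(\zeta)|\le\tfrac12+2\eta\quad(0\le t\le\bar t),\qquad|\operatorname{Im}\chi_{\bar t}(\zeta)|\le2\eta .$$
Let $F(z)=(\chi_{\bar t}(z_1),\dots,\chi_{\bar t}(z_n))$. If $\eta$ is small enough, $F$ maps the closure of $\Delta(R_1)$ into the interior of $\Omega$. Moreover, $Q\subset F(\Delta(r))$ for some $r<1$.

Let $\tau=\log(1/\eta)$. The map $F$ is obtained by applying first $e^{-\tau\Lambda}$, then the flow of the linear field $\Lambda z-z$ for the time $\tau$, and then the flow of (6.3.1) in each coordinate. The first map is a word on $\Delta$ and extends linearly to $\mathbb C^n$. During the other two stages, the image of $\Delta(R_1)$ stays in a compact subset of $\Delta$, so that Lemma 6.1 applies. Hence $F$ is a uniform limit on $\Delta(R_1)$ of words extended in this way.

Fix $R\in(1,R_1)$. By (6.2.1), a sufficiently good approximation $H$ is injective on $\Delta(R)$, maps it into $\Omega$, and satisfies $Q\subset H(\Delta(r))$. Since $H$ is real and injective, the preimages of real points are real. This proves the lemma.

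## 7. PROOF OF THEOREM 3.1 AND COROLLARY 3.3

Statement (3.1.1) was proved in Section 5. We next establish the following assertion.

(7.0.1) For every orientation-preserving analytic embedding $\phi:Q\to V$, there exists a control steering each $x\in Q$ to $\phi(x)$.

By Lemma 6.2, there exist words $w_k$ that converge uniformly to $\phi$ on a complex neighborhood $\Omega$ of $Q$. We may assume that $\phi$ is biholomorphic on $\Omega$. Let $H$, $r$, and $R$ be as in Lemma 6.3. Then $w_k\circ H\to\phi\circ H$ uniformly on $\Delta(R)$. By (6.2.1), the maps
$$\psi_k=(w_k\circ H)^{-1}\circ\phi\circ H$$
are real and holomorphic on $\Delta$ for large $k$, and they converge there uniformly to the identity. Fix $k$ so large that (3.1.1) provides a control realizing $\psi_k$ on $\Delta(r)$.

We now execute the word $H^{-1}$, this control, the word $H$, and the word $w_k$. A point $x\in Q$ has the form $H(z)$ with $z\in\Delta(r)$ real. It is carried successively to $z$, to $\psi_k(z)$, to $H(\psi_k(z))$, and to
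$$w_k(H(\psi_k(z)))=\phi(x).$$
This proves (7.0.1).

*Proof of* (3.1.2). Near the compact set $a(P)$, the end point of a trajectory is an analytic, injective function of the initial point, with positive Jacobian determinant. The stated conditions are therefore necessary.

Conversely, suppose first that $d=n$. After a reflection of $P$, we may assume that $a$ and $b$ both preserve orientation. Apply (7.0.1) to the embeddings $a(2x)$ and $b(2x)$. The inverse of the first control, followed by the second, steers $a(p)$ to $b(p)$. Its switching times accumulate at no more than two instants.

Suppose now that $d<n$. Since $P$ is contractible, there exist continuous vectors $v_{d+1}(p),\dots,v_n(p)$ that complete the columns of $Da(p)$ to a positively oriented basis. By uniform approximation, we may take them to be polynomials. For small $\eta>0$, the map
$$(p,q)\mapsto a(p)+\eta\sum_{j>d}q_jv_j(p)$$
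is an orientation-preserving analytic embedding of $[-1,1]^n$ in $V$. We extend $b$ in the same way and apply the case $d=n$.

*Proof of* (3.1.3). Choose $r<1$ with $E\subset[-r,r]^n$, and apply (3.1.2) to $a(p)=rp$ and $b(p)=\phi(rp)$.

*Proof of Corollary* 3.3. Starting from $b_0$, follow $-X_0$ for a time $\tau$ so long that $e^{-\tau\Lambda}b_0$ and its differential are bounded by $\frac14$ on $P$. Then follow $(p,0)$ for the time $\frac12$. The trajectories stay in $V$ and end at
$$a(p)=\tfrac12(p,0)+e^{-\tau\Lambda}b_0(p).$$
This is an analytic embedding, and it preserves orientation if $d=n$. The same procedure leads from $b_1$ to such an embedding $b$. We pass from $b_0$ to $a$, from $a$ to $b$ by (3.1.2), and from $b$ to $b_1$ by inversion. Any additional time can be spent by following $-X_0$ and then $X_0$ for equal periods.

## 8. PROOF OF THEOREM 3.2

We begin with two rules about sizes. By the Jacobi identity, an arbitrarily arranged bracket of $k$ of the fields $X_i$ is a sum of at most $2^k$ terms $\pm X_I$ of length $k$. Also, $\operatorname{ad}X_I$ is a sum of at most $2^k$ signed products of $k$ operators $\operatorname{ad}X_i$, where $\operatorname{ad}X=[X,\cdot\,]$. The following statements are consequences.

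(8.0.1) Any iterated bracket of $q$ Lie polynomials of size $m$ is a Lie polynomial of size $2qm$.

(8.0.2) Fix finitely many elements $A$ of the Lie algebra generated by the $X_i$. Consider a noncommutative polynomial in the operators $\operatorname{ad}A$, of degree at most $m'$, whose real coefficients have absolute values with sum at most $e^{m'}$. It maps Lie polynomials of size $m$ to Lie polynomials of size $m+Cm'$.

Let $L^i_k=x_i^{k+1}\partial_i$ for $k\ge-1$, so that
$$[L^i_j,L^i_k]=(k-j)L^i_{j+k}.\tag{8.0.3}$$
Let $\Sigma$ consist of the fields $\partial_i$, the fields $x_j\partial_i$ with $j\ne i$, and the fields $L^i_{2^k}$ with $k\ge0$.

**LEMMA 8.1.** *Let $0<\gamma'<\gamma<1$. Suppose that, for all large $K$, every member of $\Sigma$ of degree at most $K+1$ differs on $\Delta(1-1/(2K))$ by at most $\exp(-\log^3K)$ from a Lie polynomial of size $K^{\gamma'}$. Then (2.3.3) holds.*

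*Proof.* We claim that each monomial field of degree at most $K$ has a nonzero integer multiple that is an iterated bracket of $q\le C\log K$ members of $\Sigma$, all of degree at most $K+1$.

For $L^i_k$ with $1\le k\le K$, we use (8.0.3) to add the binary digits of $k$ in increasing order. No coefficient vanishes, since each power of 2 exceeds the sum of the smaller ones. Also, $2L^i_0=[\partial_i,L^i_1]$. If $j\ne i$ and $u$, $v$ are monomials not involving $x_i$, then
$$[x_j^k\partial_j,\;x_j\partial_i]=x_j^k\partial_i,\qquad[u\partial_i,\;L_k^i]=(k+1)\,u\,x_i^k\partial_i,\qquad[v\partial_i,\;u\,x_i\partial_i]=uv\,\partial_i .$$
Every monomial field is obtained by a number of these operations that is bounded in terms of $n$. This proves the claim.

Now replace the $q$ factors by their approximations, and divide by the integer. By (8.0.1), the result has size $2qK^{\gamma'}\le K^\gamma$. To estimate the error, we apply Cauchy's estimate with a loss of radius $1/(2Kq)$ at each bracket. All the factors have norm at most 2, so that the error on $\Delta(1-1/K)$ is at most
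$$q\,2^q(4Kq)^q\exp(-\log^3K)\le K^{-n-1}.$$
The lemma is proved.

The members $\partial_i$, $x_j\partial_i$, and $L^i_{2^k}$ of $\Sigma$ are eigenvectors of $\operatorname{ad}X_0$, with the respective eigenvalues
$$-\lambda_i,\qquad 2^j-2^i,\qquad 2^k\lambda_i .$$
These are distinct integers. Indeed, the $\lambda_i$ are distinct odd numbers greater than $2^n$, while the numbers $2^j-2^i$ are distinct and less than $2^n$ in absolute value.

*Proof of* (3.2.1). Conditions (2.3.1) and (2.3.2) are evident. The field $X_1$ is the sum of all the members of $\Sigma$. At most $C\log K$ of them have degree at most $K^2$, and their eigenvalues are bounded by $CK^2$. Let $M$ be one of these members. Let $q$ be the Lagrange polynomial that equals 1 at the eigenvalue of $M$ and vanishes at the eigenvalues of the others.

The denominators in Lagrange's formula are nonzero integers. Hence $q(\operatorname{ad}X_0)X_1$ has size $C\log^2K$. For the same reason, $|q|\le(Ck)^{C\log K}$ at the eigenvalue of a member of degree $k>K^2$. It follows that
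$$\|q(\operatorname{ad}X_0)X_1-M\|_{1-1/(2K)}\le\sum_{k>K^2}(Ck)^{C\log K}e^{-k/(2K)}\le e^{-K/3}$$
for large $K$. Lemma 8.1 now gives (2.3.3), for any $\gamma\in(0,1)$.

*Proof of* (3.2.2). Almost surely $|\xi_k|\le C\sqrt{k+1}$ for all $k$, where $C$ may now depend on the sample. This implies (2.3.2).

Lagrange interpolation shows that the Lie algebra generated by $X_0$ and $X_1$ contains the fields $\partial_i$, $x_j\partial_i$, $L^i_1$, and $L^i_2$, and hence also $L^i_0$. We fix $i$, omit it from the notation, and write $z=x_i$. By Lemma 8.1, it is enough to approximate $L_a$, for $1\le a\le K$, within $\exp(-\log^3K)$ on $\Delta(1-1/(2K))$ by a Lie polynomial of size $K^{3/4}$. We shall cut short blocks out of the series for $\sigma$ and then combine them with polynomial multipliers.

*Multiplication by powers of $z$.* For $s\ge2$ we have $(\operatorname{ad}L_1)^{s-2}L_2=(s-2)!\,L_s$. Thus $L_s$ has size $Cs$. By (8.0.3),
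$$[L_{s-j},[L_j,L_k]]=(k-j)(k+2j-s)L_{k+s}.$$
The second difference of the coefficient with respect to $j$ is $-4$. Hence, for $s\ge1$, the operator
$$-\tfrac14\big(\operatorname{ad}L_s\operatorname{ad}L_0-2\operatorname{ad}L_{s-1}\operatorname{ad}L_1+\operatorname{ad}L_{s-2}\operatorname{ad}L_2\big)$$
multiplies every field $f(z)\partial_i$ by $z^s$. By (8.0.2), it increases sizes by at most $Cs$. It also annihilates $\sigma(x_j)\partial_j$ for $j\ne i$. Taking $s=1$ and applying the operator to $X_2$, we see that
$$Z=\sum_{k\ge0}\xi_kL_k$$
belongs to the Lie algebra generated by the three fields.

*Blocks.* Let $N$ be the least even integer exceeding $\log^4K$, let $M$ now denote the least odd integer exceeding $K^{2/3}$, and set
$$K'=KMN^2,\qquad\omega=\lceil20NK/\sqrt M\,\rceil .$$
The function $T(v)=\sin(M\arcsin v)/(Mv)$ is an even polynomial with $T(0)=1$. The absolute values of its coefficients have sum at most $3^M$, and for real $v$
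$$|T(v)|\le\min\Big(1,\frac1{M|v|}\Big)\quad(|v|\le1),\qquad|T(v)|\le(2|v|)^M\quad(|v|\ge1).$$
For an integer $b$ with $\omega\le b\le K$, let
$$q_b(k)=T\Big(\frac{\sqrt k-\sqrt b}{2\sqrt{K'}}\Big)^N+T\Big(\frac{\sqrt k+\sqrt b}{2\sqrt{K'}}\Big)^N .$$
This expression is even in $\sqrt k$, so that it is a polynomial in $k$. We have $q_b(b)\ge1$, and $q_b(\operatorname{ad}L_0)Z$ has size $CMN$ by (8.0.2).

If $0\le k\le K'$ and $|k-b|>\omega$, then $|\sqrt k-\sqrt b|\ge2e\sqrt{K'}/M$, and therefore $|q_b(k)|\le2e^{-N}$. If $k>K'$, then
$$|q_b(k)|\le2(4k/K')^{MN/2}\le2e^{2k/(KN)}.$$
Since $\|L_k\|_{1-1/(2K)}\le e^{-k/(2K)}$, the terms of $q_b(\operatorname{ad}L_0)Z=\sum q_b(k)\xi_kL_k$ with $|k-b|>\omega$ contribute at most $K^Ce^{-N}$ on $\Delta(1-1/(2K))$. Set
$$y_b(z)=\Big(\sum_{|k-b|\le\omega}q_b(k)^2\Big)^{-1/2}\sum_{|k-b|\le\omega}q_b(k)\,\xi_kz^k .$$
The normalizing factor is at most 1, and we have proved the following statement.

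(8.1.1) On $\Delta(1-1/(2K))$, the field $y_b(z)L_0$ is within $K^Ce^{-N}$ of a Lie polynomial of size $CMN$.

*Combination of blocks.* Let
$$\nu=\lceil\log^2K\rceil,\qquad B=2\nu\log^2K,\qquad J=\lceil2BN\rceil .$$
If $a<4\omega(J+\nu)$, then $L_a$ itself has size $Ca\le K^{3/4}$. For the remaining $a\le K$, let $b_\mu=a-3\omega(J+\mu)$ for $\mu=1,\dots,\nu$, and set
$$F(z)=\sum_{\mu=1}^\nu y_{b_\mu}(z)\,y_{b_\mu}(1/z).$$
This is a Laurent polynomial with exponents in $[-2\omega,2\omega]$, and it equals $\sum|y_{b_\mu}|^2$ on the unit circle. The blocks involve disjoint sets of indices in $[0,K]$, and so they are independent.

At a fixed point of the circle, the real and imaginary parts of $y_{b_\mu}$ are centered normal variables whose variances have sum 1. The probability that $|y_{b_\mu}|\le1$ is therefore at most an absolute constant $\theta<1$. The probability that $|y_{b_\mu}|>\log K$ is at most $4\exp(-\frac14\log^2K)$. Thus
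$$1\le F\le\nu\log^2K$$
at this point, except with probability at most $\theta^\nu+4\nu\exp(-\frac14\log^2K)$.

We apply this at $K^7$ equally spaced points of the circle and for every $a$ under consideration. The total probability of failure is summable in $K$. For large $K$, the bound on the $\xi_k$ shows that the derivative of $F$ along the circle is at most $K^6$. By the Borel–Cantelli lemma, it is almost surely true that, for all large $K$ and all these $a$,
$$\tfrac12\le F(z)\le B\qquad(|z|=1).$$

The function $G=(1-(1-F/B)^J)/F$ is a Laurent polynomial with exponents in $[-2\omega J,2\omega J]$. On the circle it satisfies $|G|\le2$ and $|FG-1|\le e^{-N}$. By the choice of $b_\mu$, the functions
$$u_\mu(z)=z^a\,y_{b_\mu}(1/z)\,G(z)$$
are real polynomials of degree at most $6\omega(J+\nu)$. They are bounded by $2\sqrt B$ on the circle, and so are their coefficients. The polynomial $\sum u_\mu y_{b_\mu}=z^aFG$ differs from $z^a$ by at most $e^{-N}$ on the circle, and hence in the disc.

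We multiply the Lie polynomials of (8.1.1) by the $u_\mu$, using the operators found above, and add. The result has size at most
$$C\big(MN+\omega(J+\nu)\big)\le K^{2/3}(\log K)^C\le K^{3/4},$$
and on $\Delta(1-1/(2K))$ it differs from $z^aL_0=L_a$ by at most $K^Ce^{-N}\le\exp(-\log^3K)$. Lemma 8.1 applies with $\gamma'=\frac34$, and Theorem 3.2 is proved.
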